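# How Costly Is a Customer Type? SETH-Tight Running Times for Assortment Optimization under the Consideration Set Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consideration set model, a customer buys a uniformly random product among those that are both offered and considered. Akchen and Mitrofanov showed that, with $n$ products and $k$ customer types, an optimal assortment can be found in time $O(k\,n^{2^k+1})$. We determine how far this result can be improved. Up to a function of $k$ and a polynomial of fixed degree, we find an optimal assortment in time $n^k$ and a $(1-\epsilon)$-optimal assortment in time $(1/\epsilon)^{k/2}$. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), both exponents are asymptotically optimal, including their leading constants. For every $\delta>0$ and all large $k$, no approximation scheme runs in time $O(L^\alpha\epsilon^{-\beta})$ with $\alpha+2\beta\le(1-\delta)k$, where $L$ is the input length. The same construction shows that the problem is not fixed-parameter tractable in $k$ unless FPT = W[1]. Both lower bounds extend to mixtures of $k$ multinomial logit models in which all nonzero preference weights are equal.

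## 1. Introduction

Shoppers rarely examine everything on sale. They form a short list and buy from it, and different segments of the market form different lists. A product added for one segment may therefore divert another segment from a more profitable purchase. A retailer must weigh all these effects when choosing an assortment.

Akchen and Mitrofanov (2025) isolate this difficulty in the *consideration set model* (CSM), where a customer type is just a set of products and choice within the set is uniform. They prove that assortment optimization is NP-hard to approximate in general. They also prove that optimal assortments are revenue-ordered within each block of the partition generated by the consideration sets. With $k$ types there are at most $2^k$ blocks, and enumeration takes time $O(k\,n^{2^k+1})$. They conclude that the variety of types drives the complexity of the problem.

This leaves a wide range for the cost of one more type. In their algorithm, it doubles the exponent. Their hardness results, on the other hand, are consistent with a running time such as $2^kn$. Such an algorithm is plausible: the only decisions are $2^k$ integers, and the model has no preference weights in which a hard numerical problem could be encoded.

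We show that, under SETH and for large $k$, each type costs a factor of about $n$ for exact optimization and about $1/\sqrt\epsilon$ for approximation. Our contributions are as follows.

- *Faster algorithms.* We reduce the exponent of $n$ from $2^k+1$ to $k+O(1)$ (Theorem 1). We also give an approximation scheme in which the exponent of $1/\epsilon$ is $k/2+O(1)$ and the exponent of $n$ does not depend on $k$ (Theorem 2).

- *Matching lower bounds.* Under SETH, neither leading constant can be lowered, and no tradeoff between $n$ and $1/\epsilon$ does asymptotically better than the faster of the two algorithms (Theorem 3). Assuming only FPT $\ne$ W[1], the exponents cannot be bounded independently of $k$ (Theorem 4).

- *Consequences for the mixed logit model.* Under the same assumptions, both lower bounds hold for mixtures of multinomial logit (MNL) models, with no constraints on the assortment and with all nonzero preference weights equal (Corollary 1).

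### 1.1. Related Literature

The closest result is Proposition 1 of Akchen and Mitrofanov (2025), described above. We know of no earlier improvement of its exponent, and of no lower bound on that exponent. For the mixed MNL model, Rusmevichientong et al. (2014) prove NP-hardness with two segments. Mittal and Schulz (2013) and Désir et al. (2022) give approximation schemes whose running times have exponent $O(k)$. The latter paper also proves inapproximability when $k$ is part of the input. That result does not force $k$ into the exponent of $n$ or of $1/\epsilon$.

Our algorithms combine known tools. We use integer programming in fixed dimension (Lenstra 1983, Kannan 1987) with piecewise-linear concave functions, as do Bredereck et al. (2020). We replace ratios by the quadratic transform of Shen and Yu (2018). A grid of width $\sqrt\epsilon$ on a few nonconcave directions appears in Vavasis (1992).

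Most of the work is in the lower bounds. Splitting the variables of a formula into $k$ groups follows Pătraşcu and Williams (2010), and packing assignments into the bit fields of integers follows reductions to subset sum such as that of Abboud et al. (2022). Our use of empty fields is in the spirit of superimposed codes (Kautz and Singleton 1964). Geometrically separated prices appear in Aouad et al. (2018) and in Akchen and Mitrofanov (2025). To obtain sharp constants, we must spend essentially one type per group and one bit per variable, while keeping the total revenue nearly quadratic in the number of products.

## 2. Model Description

Write $[a]=\{1,\dots,a\}$, and let $\mathbb I[\cdot]$ be the indicator function. An instance has products $N=[n]$ with rational prices $r_i>0$, and at most $k$ customer types. Type $j$ has a consideration set $C_j\subseteq N$ and a rational weight $\lambda_j>0$. The assortment problem is

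$$
\mathrm{OPT}=\max_{S\subseteq N}\mathrm{Rev}(S),\qquad 
\mathrm{Rev}(S)=\sum_j\lambda_j\frac{\sum_{i\in C_j\cap S}r_i}{|C_j\cap S|},
$$

where $0/0=0$. Normalizing the weights only rescales the revenue, so we do not require them to sum to one. An assortment is *$(1-\epsilon)$-optimal* if its revenue is at least $(1-\epsilon)\mathrm{OPT}$, and an *approximation scheme* finds one for any given $\epsilon\in(0,1)$. A *block* is a maximal set of products considered by exactly the same types.

Throughout, $L\ge n$ is the input length, $f$ is a computable function, and the constants hidden in exponents are absolute. Algorithms are deterministic.

SETH (Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. We use three published results.

**Fact 1** (Lenstra 1983, Kannan 1987). A mixed-integer linear program (MILP) of length $L$, with $d$ integer variables and any number of continuous variables, can be solved in time $f(d)L^{O(1)}$.

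**Fact 2** (Impagliazzo et al. 2001). For all $q$ and $\eta>0$ there is a $c$ with the following property. A $q$-CNF formula on $\nu$ variables can be rewritten, in time $2^{\eta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\eta\nu}$ $q$-CNF formulas on the same variables, each with at most $c\nu$ clauses.

**Fact 3** (Downey and Fellows 1995). Unless FPT = W[1], no algorithm decides in time $f(q)v^{O(1)}$ whether a graph on $v$ vertices has a clique of size $q$.

## 3. Assortment Optimization with Few Types

For $x\in[0,1]^n$, let

$$m_j(x)=\sum_{i\in C_j}x_i,\qquad R_j(x)=\lambda_j\sum_{i\in C_j}r_ix_i .$$

Let $\mathcal X$ be the set of $x\in[0,1]^n$ whose sum over each block is an integer. It is described with at most $2^k$ integer variables. We *round* $x\in\mathcal X$ by offering, in each block, that number of its most expensive products. Rounding preserves every $m_j$ and decreases no $R_j$. This is the exchange argument behind Theorem 3 of Akchen and Mitrofanov (2025).

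**Theorem 1.** *An optimal assortment can be found in time $f(k)\,n^kL^{O(1)}$.*

*Proof.* For each $\hat m\in\{0,\dots,n\}^k$, use Fact 1 to maximize $\sum_{j:\hat m_j>0}R_j(x)/\hat m_j$ over the $x\in\mathcal X$ with $m_j(x)=\hat m_j$ for all $j$. Rounding gives an assortment whose revenue is at least this maximum. When $\hat m$ is the count vector of an optimal assortment, the maximum is at least OPT. $\square$

**Theorem 2.** *A $(1-\epsilon)$-optimal assortment can be found in time $f(k)\,\epsilon^{-k/2}(L/\epsilon)^{O(1)}$.*

*Proof.* It suffices to achieve the factor $1-4\epsilon$ when $1/\epsilon$ is an integer. Scale the weights so that the largest value of $\lambda_jr_i$ with $i\in C_j$ is one. Then $R_j\le m_j\le n$, and a singleton assortment shows that $\mathrm{OPT}\ge1$. For $m>0$ and any $a$,

$$
2a\sqrt R-a^2m=\frac Rm-m\Big(a-\frac{\sqrt R}{m}\Big)^2. \tag{1}
$$

Let $\psi$ interpolate the square root linearly at the points $(i\epsilon/k)^2$, for $0\le i\le\lceil k\sqrt n/\epsilon\rceil$. It is concave and nondecreasing, and $\sqrt R-\epsilon/k\le\psi(R)\le\sqrt R$ on $[0,n]$.

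Put $\eta=1/\lceil\epsilon^{-1/2}\rceil$. Let the grid $\mathcal G$ contain $0$ and the powers $(1+\eta)^{-i}$, $i\ge0$, down to the first one below $\sqrt{\epsilon/(kn)}$. For each $a\in\mathcal G^k$, solve

$$
\max_{x\in\mathcal X}\ \sum_j\big[2a_j\psi(R_j(x))-a_j^2m_j(x)\big]. \tag{2}
$$

Since $\psi$ is a minimum of linear functions, this is a MILP with at most $2^k$ integer variables. Rounding does not decrease its objective. By (1), the rounded assortment has revenue at least the value of (2). We return the best assortment found.

Now evaluate (2) at an optimal assortment. For types contributing less than $\epsilon/k$, take $a_j=0$, which loses at most $\epsilon$ in total. For every other type, $\sqrt{R_j}/m_j\in[\sqrt{\epsilon/(kn)},1]$, so some $a_j\in\mathcal G$ approximates it with relative error at most $\eta$. By (1), these types lose at most $\eta^2\mathrm{OPT}\le\epsilon\,\mathrm{OPT}$. Interpolation loses at most $2\epsilon$. The value is thus at least $(1-4\epsilon)\mathrm{OPT}$.

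Finally, $|\mathcal G|=O(\epsilon^{-1/2}\ln(2kn/\epsilon))$, and $(\ln u)^k\le k!\,u$ for $u\ge1$. This gives the running time. $\square$

For any $\alpha,\beta\ge0$ with $\alpha+2\beta\ge k$, we have $\min\{n,\epsilon^{-1/2}\}^k\le n^\alpha\epsilon^{-\beta}$. The faster of the two algorithms therefore runs in time $f(k)\,n^\alpha\epsilon^{-\beta}(L/\epsilon)^{O(1)}$. We next show that, under SETH, this entire tradeoff is asymptotically optimal.

## 4. Hardness and Optimality of the Exponents

### 4.1. Main Result

**Theorem 3.** *Assume SETH. For every $\delta\in(0,1)$ there is a $k_0$ such that the following holds for every fixed $k\ge k_0$. If $\alpha,\beta\ge0$ and $\alpha+2\beta\le(1-\delta)k$, then no approximation scheme for instances with at most $k$ types runs in time $O(L^\alpha\epsilon^{-\beta})$. In particular, no exact algorithm runs in time $O(L^{(1-\delta)k})$.*

The proof passes through a problem about integers. For $z\in\mathbb R^g$, write $z(B)=\sum_{j\in B}z_j$.

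**Definition 1.** A *sum system* with $g\ge3$ unknowns and range $D\ge2$ consists of an integer $Z\in\{0,\dots,D\}$ and an explicitly listed set $Y_B\subseteq\{0,\dots,D\}$ for each nonempty $B\subseteq[g]$. It is *solvable* if some $z\in\mathbb Z^g$ satisfies $z([g])=Z$ and $z(B)\in Y_B$ for all nonempty $B$.

**Proposition 1.** *Assume SETH. For every $\delta\in(0,1)$ and every sufficiently large fixed $g$, the solvability of sum systems cannot be decided in time $O(D^{(1-\delta)g})$.*

We store a truth assignment in the bits of $z_1,\dots,z_g$. To obtain the constant one in the exponent, almost every bit must be used, so the summands in $z(B)$ overwrite each other almost everywhere. Section EC.1 shows that a small fraction of empty positions is enough for every clause to be read from some sum.

**Proposition 2.** *Fix integers $g\ge3$ and $h\ge1$. From a sum system, one can compute in time $O(D^{O(h)})$ a number $\epsilon=\Theta(D^{-2-2/h})$ and a list of CSM instances, each with a threshold $V$, such that:*

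*(a) each instance has at most $g+9h+9$ types, $O(D)$ products, and length $O(D\log D)$;*

*(b) if the system is solvable, then $(1-\epsilon)\mathrm{OPT}\ge V$ for some instance;*

*(c) if it is not solvable, then $\mathrm{OPT}<V$ for every instance.*

*The multiplicative constants are computable functions of $g$ and $h$.*

Here the number of products offered from one list represents $z(B)$, and the prices along the list encode $Y_B$. A quadratic form checks that these numbers are the subset sums of a single vector. Each of its $g$ convex terms is produced by one type. The other $9h+9$ types turn average prices into an almost linear objective, while inflating the revenue by a factor of only $O(D^{2/h})$. The proof is in Section EC.2.

*Proof of Theorem 3.* Take $h=\lceil2/\delta\rceil$ and $g=k-9h-9$. Running the supposed scheme on each instance from Proposition 2 decides the sum system. Since $L=O(D^{1+1/h})$ and $1/\epsilon=O(D^{2(1+1/h)})$, the exponent of $D$ in the total time is at most

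$$(1+1/h)(\alpha+2\beta)+O(h)\le(1-\delta/2)g+O(h).$$

For large $k$, this is at most $(1-\delta/4)g$, contradicting Proposition 1. An exact algorithm is the case $\beta=0$. $\square$

### 4.2. Implications of the Construction

**Theorem 4.** *Unless FPT = W[1], there is no approximation scheme with running time $f(k)(L/\epsilon)^{O(1)}$, and hence no exact algorithm with running time $f(k)L^{O(1)}$.*

*Proof.* Consider a graph on $U=\{0,\dots,v-1\}$ and a clique size $q\ge2$. Put $g=2q$ and $D=gv^2$. For $a\in[q]$, let $Y_{\{a\}}=U$ and $Y_{\{q+a\}}=\{vy:y\in U\}$. For $a,a'\in[q]$, let $Y_{\{a,q+a'\}}$ contain the numbers $x+vy$ with $x,y\in U$ equal if $a=a'$, and adjacent if $a\ne a'$. Let all other sets $Y_B$ be $\{0,\dots,D\}$.

The graph has a $q$-clique exactly when this system is solvable for some $Z$. Proposition 2 with $h=1$ reduces this question to instances with at most $2q+18$ types. Their number, their length, and $1/\epsilon$ are all at most $f(q)v^{O(1)}$. Fact 3 completes the proof. $\square$

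**Corollary 1.** *Theorems 3 and 4 hold, under their respective assumptions, for unconstrained assortment optimization under a mixture of at most $k$ MNL models whose nonzero product preference weights are all equal.*

*Proof.* We use the limiting representation in Section 2.3 of Akchen and Mitrofanov (2025). Give segment $j$ preference weight $\lceil2/\epsilon\rceil$ on $C_j$, weight zero on other products, and weight one on the no-purchase option. This multiplies the revenue of every assortment by a factor in $[1-\epsilon/2,1]$. A $(1-\epsilon/2)$-optimal assortment for the mixture is therefore $(1-\epsilon)$-optimal for the CSM. The instances from Proposition 2 still have length $O(D\log D)$. $\square$

## 5. Concluding Remarks

The exponent $2^k+1$ of Akchen and Mitrofanov can be lowered to $k+O(1)$, and under SETH it cannot be lowered below $(1-o(1))k$. For approximation schemes whose exponent of $L$ is independent of $k$, the best exponent of $1/\epsilon$ is $(1/2+o(1))k$ under the same hypothesis.

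These results determine the leading terms only. They do not give the best exponent for a particular small $k$, and the factor $f(k)$ in our algorithms is large. Our hard instances also use large consideration sets and a wide range of prices. It would be useful to know the exponents when all prices lie within a constant factor of each other.

# Electronic Companion

## EC.1. Proof of Proposition 1

We arrange the variables of a formula in an array with $g$ rows. The columns are divided into consecutive groups of equal width, called *fields*.

**Lemma EC.1.** *Fix integers $\Delta\ge1$ and $p\ge3$, and let $\eta=1/p$. For every sufficiently large fixed $g$, there is a polynomial-time algorithm that does the following. Given a graph with at most $\nu$ vertices and maximum degree at most $\Delta$, it discards at most $\eta\nu+O(1)$ vertices. It places the others in distinct cells of an array with $g$ rows, $p^g$ fields, and at most $\nu/((1-2\eta)g)+O(1)$ columns. Whenever two placed vertices $u,v$ are adjacent, the row of $u$ is empty throughout the field of $v$. The $O(1)$ terms depend only on $\Delta,p,g$.*

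*Proof.* We first assign rows. Color the graph properly with $\Delta+1$ colors, and process the colors in order. The *signature* of a vertex records, for each row, how many of its neighbors of earlier colors lie in that row. Deal the vertices with a given color and signature cyclically to the $g$ rows.

There are $O(1)$ such classes, so each row receives at most $\nu/g+O(1)$ vertices. Hence at most $\Delta\nu/g+O(1)$ edges have their earlier endpoint in a given row. By the cyclic rule, their later endpoints are spread evenly over the rows, up to $O(1)$. Thus, for any rows $a,a'$, possibly equal,

$$
\#\{v\text{ in row }a:\ v\text{ has a neighbor in row }a'\}\le 2\Delta\nu/g^2+O(1). \tag{EC.1}
$$

Discard every vertex with a neighbor in its own row. For each remaining $v$, let $R(v)$ be the set of rows of its neighbors, so $|R(v)|\le\Delta$.

We next assign cells. Index the fields by the maps $\pi:[g]\to[p]$. Choose the smallest field width for which $1-2\eta$ times the number of columns exceeds the number of vertices in every row. This gives the stated number of columns.

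A vertex $v$ in row $a$ *may use* field $\pi$ if $\pi(a)\ne1$ and $\pi(a')=1$ for all $a'\in R(v)$. No vertex in a row of $R(v)$ may use such a field, which gives the required emptiness. Place the vertices one at a time, each in a free cell of its row in a field that it may use. If there is no such cell, the vertex *fails* and is discarded.

Choose an integer $\sigma$ with $(1-p^{-\Delta})^\sigma\le\eta$. It does not depend on $g$. Suppose that a row has $\sigma$ failed vertices with pairwise disjoint sets $R(v)$. For a uniformly random $\pi$, the events "$\pi=1$ on $R(v)$" are independent, and each has probability at least $p^{-\Delta}$. So at least a $1-2\eta$ fraction of the fields may be used by one of these vertices. All those fields are full in this row, contradicting the choice of width.

In each row, a maximal family of failed vertices with pairwise disjoint sets $R(v)$ therefore has fewer than $\sigma$ members. These sets cover at most $\sigma\Delta$ rows, and every other failed vertex of the row has a neighbor in one of them. By (EC.1), the total number of discarded vertices is at most $2\Delta(\sigma\Delta+1)\nu/g+O(1)$. For large $g$, this is at most $\eta\nu+O(1)$. $\square$

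*Proof of Proposition 1.* By SETH, choose $q$ such that $q$-SAT cannot be decided in time $O(2^{(1-\delta/2)\nu})$. Choose $\eta=1/p$, with $p\ge3$, so small that

$$3\eta+\frac{1-\delta}{1-2\eta}<1-\frac\delta2 .$$

Apply Fact 2. In each resulting formula, join two variables if they share a clause. The degrees sum to at most $q^2c\nu$, so at most $\eta\nu$ variables have degree above $\Delta=\lceil q^2c/\eta\rceil$. Remove them, and apply Lemma EC.1 to the remaining graph. Enumerate the $O(2^{2\eta\nu})$ assignments to the removed and discarded variables. For each one that falsifies no clause, simplify the formula and proceed as follows.

Insert $\lceil\log_2g\rceil$ empty columns at the high-order end of each field. An assignment to the placed variables turns row $j$ into a binary number $z_j$, with truth values in occupied cells and zeros elsewhere. When distinct rows are added, no carry reaches the next field. Let $D$ be two to the power of the total number of columns. Then every $z(B)$ is below $D$, and $D=O(2^{\nu/((1-2\eta)g)})$.

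Consider a clause, and let $B$ be the set of rows of its variables. For any variable $v$ in the clause, all rows of $B$ other than that of $v$ are empty in the field of $v$. Hence the bit of $z(B)$ in the column of $v$ is the truth value of $v$.

Let $Y_B$ contain the numbers in $\{0,\dots,D\}$ whose bits, read in this way, satisfy all clauses with row set $B$. For $B=\{j\}$, also require zeros outside the occupied cells of row $j$. The singleton conditions ensure that any solution comes from an assignment. The simplified formula is therefore satisfiable exactly when the sum system is solvable for some $Z\in\{0,\dots,D\}$.

If sum systems could be decided in time $O(D^{(1-\delta)g})$, then $q$-SAT could be decided in time

$$2^{3\eta\nu}D^{(1-\delta)g+2}\,\mathrm{poly}(\nu).$$

For all large $g$, this is $O(2^{(1-\delta/2)\nu})$, a contradiction. $\square$

## EC.2. Proof of Proposition 2

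We prove four auxiliary lemmas and then combine them. Throughout, $b\ge4h$ is an integer and $M=b^h$.

### EC.2.1. Two Kinds of Revenue Terms

Let $E$ be a set of *ordinary products* with *base prices* $\bar r_i\in[1,2]$. For $C\subseteq E$ and a coefficient $\mu>0$, consider the following functions of $X\subseteq E$:

$$
\text{a logit term }\ \mu\,\frac{\sum_{i\in X\cap C}\bar r_i}{M+|X\cap C|},
\qquad
\text{a crowding term }\ \mu\,\frac{m}{m+|X\cap C|},\quad m\in[2M].
$$

The CSM has no constant in its denominators, so we must make it optimal to offer $M$ nearly worthless products. A chain of $h+1$ types achieves this while inflating the revenue by a factor of only $O(hM^{1/h})$.

**Lemma EC.2.** *Let $\Phi$ be a sum of $d$ such terms whose coefficients total at most an integer $W\ge1$. One can construct a CSM instance with at most $d+h+1$ types and at most $|E|+2(d+1)M$ products, and a number $\kappa_0$, such that*

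$$\big|\mathrm{OPT}-\kappa_0-\max_{X\subseteq E}\Phi(X)\big|\le\tfrac18,\qquad \mathrm{OPT}\le 9(h+1)bW.$$

*Proof.* Divide the products into tiers. For $0\le\ell\le h$, tier $\ell$ is a new set $F_\ell$ of $b^\ell$ products. Tier $h+1$ is $E$. Tier $h+2$ contains $m$ new *anchor* products for each crowding term with parameter $m$. New products have base price one. A product in tier $\ell$ has price $\theta^\ell$ times its base price, where

$$\Lambda=8bW,\qquad\theta=16\big(W+(h+1)\Lambda\big).$$

Put $F_{-1}=\emptyset$ and create the following types.

| Type | Consideration set | Level | Nominal weight |
|---|---|---|---|
| Chain type $\ell$, for $0\le\ell\le h$ | $F_{\ell-1}\cup F_\ell$ | $\ell$ | $\Lambda$ |
| Logit term | $C\cup F_h$ | $h+1$ | $\mu$ |
| Crowding term | $C$ and the term's anchors | $h+2$ | $\mu$ |

A type of level $\ell$ has actual weight $\theta^{-\ell}$ times its nominal weight. Define its *ideal revenue* by replacing all prices in tiers below $\ell$ by zero. This changes its contribution by at most $2/\theta$ times its nominal weight. The total change is at most $1/8$ for every assortment.

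If $X$ and all new products are offered, the ideal revenue is $\kappa_0+\Phi(X)$, where $\kappa_0=\Lambda(h+1-h/(1+b))$. It remains to show that withholding new products cannot increase the ideal revenue.

Suppose that $t_\ell$ products of $F_\ell$ are offered, and put $u=t_h$. Write the ideal revenue of the chain as $\Lambda(h+1-\zeta)$. We claim that

$$
\zeta\ge\frac h{1+b}+\frac{1-u/M}{4b}. \tag{EC.2}
$$

If some $t_\ell$ is zero or is smaller than $t_{\ell-1}$, then $\zeta\ge1/2$, which suffices since $b\ge4h$. Otherwise $t_0=1$ and

$$\zeta=\sum_{\ell=1}^h\frac1{1+t_\ell/t_{\ell-1}}\ge\frac h{1+u^{1/h}},$$

by convexity of $1/(1+e^x)$ on $x\ge0$. Moreover,

$$
\frac h{1+u^{1/h}}-\frac h{1+b}\ge\frac{hb\,\big(1-(u/M)^{1/h}\big)}{(1+b)^2}\ge\frac{1-u/M}{4b},
$$

because $h(1-x^{1/h})\ge1-x$ on $[0,1]$. This proves (EC.2). The chain therefore loses at least $2W(1-u/M)$.

Withholding anchors cannot help a crowding type. For a logit type, let $t=|X\cap C|$. The type gains nothing if $t=0$. Otherwise it gains at most

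$$2\mu t\Big(\frac1{u+t}-\frac1{M+t}\Big)\le2\mu(1-u/M).$$

The total gain does not exceed the chain's loss, so the ideal optimum is $\kappa_0+\max\Phi$. Finally, $\mathrm{OPT}\le(h+1)\Lambda+2W+1/8\le9(h+1)bW$. $\square$

### EC.2.2. Producing a Linear Objective

A *pool* is a set of at most $M$ ordinary products, divided into at most $J$ ordered lists. Each product has a rational *score* $w_i\in[0,M]$, and scores drop by at least $1/10$ at each step along a list. For a subset $X$ of the pool, write $w(X)=\sum_{i\in X}w_i$. Let $\bar X$ contain the same number of products from each list as $X$, taken from the front of the list.

A single logit term cannot reproduce $w(X)$, since its denominator varies with $X$. We use several layers of terms, in which each layer controls the error of the preceding one. Put $A=2h+1$.

**Lemma EC.3.** *Let $K\ge0$, and suppose that $\sqrt b\ge20J$ and $b/24-2\sqrt b-2J\ge K$. One can assign base prices to the pool so that the following holds. For each $\tau=(\tau_0,\dots,\tau_A)\in\{0,\dots,M\}^{A+1}$, one can construct a number $\kappa_\tau$ and a sum $\Phi_\tau$ of $4h+4$ logit and crowding terms, each with coefficient at most $3bM^2$, such that:*

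*(a) for all $\tau$ and $X$, $\ \Phi_\tau(X)\le\kappa_\tau+w(\bar X)-K(|X|-\tau_0)^2+1/b$;*

*(b) for each $X$, some $\tau$ with $\tau_0=|X|$ satisfies $\Phi_\tau(X)=\kappa_\tau+w(X)$.*

*Proof.* **Step 1: Layers.** We construct subsets $\mathcal L_0,\dots,\mathcal L_A$ of the pool and numbers $u_i\in[0,1]$. The layer $\mathcal L_0$ is the whole pool. Write

$$t_a(X)=|X\cap\mathcal L_a|,\qquad U_a(X)=\sum_{i\in X\cap\mathcal L_a}u_i .$$

Process each list from the front. For $a<A$, let $\xi_a$ be the value of $U_a-t_{a+1}$ on the part of that list already processed. Put the next product $i$ in $\mathcal L_{a+1}$ exactly when $\xi_a\ge1$. Once all its memberships are decided, set

$$u_i=\frac{w_i}{M\sum_{a:\,i\in\mathcal L_a}b^{-a}}\in[0,1],\qquad \bar r_i=1+\frac{u_i}b .$$

By induction, each $\xi_a$ stays in $[0,2)$. Also, for all $X$,

$$
M\sum_{a=0}^Ab^{-a}U_a(X)=w(X). \tag{EC.3}
$$

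Let $\rho=|X\setminus\bar X|$. The sets $X$ and $\bar X$ differ in $2\rho$ products, each of which changes $U_a-t_{a+1}$ by at most one. Hence

$$
|U_a(X)-t_{a+1}(X)|\le2J+2\rho\qquad(a<A). \tag{EC.4}
$$

Replacing $\rho'$ members of an initial segment of a list by later products increases the sum of their positions by at least $\rho'^2$. Summing over the lists and applying Cauchy–Schwarz gives

$$
w(X)\le w(\bar X)-\frac{\rho^2}{10J}. \tag{EC.5}
$$

**Step 2: The terms of one layer.** Set $\tau_{A+1}=0$. For a fixed $a$, abbreviate

$$e_a=t_a-\tau_a,\qquad x=M+t_a,\qquad\hat x=M+\tau_a,\qquad c=M-\tau_{a+1}/b .$$

Then $x,\hat x\in[M,2M]$ and $c\in[M/2,M]$. Define

$$
\Psi_a(X)=bM\hat x\left[\frac{t_a+U_a/b}{x}+\frac{c\,(\hat x+M)^2}{\hat x^2\,(x+M)}\right].
$$

This is a logit term on $\mathcal L_a$ plus a crowding term on $\mathcal L_a$ with $m=2M$. Their coefficients are $bM\hat x$ and $bc(\hat x+M)^2/(2\hat x)$, both at most $3bM^2$. We substitute the identities

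$$
\frac{t_a+U_a/b}{x}=1-\frac cx+\frac{U_a-\tau_{a+1}}{bx},
\qquad
\frac{(\hat x+M)^2}{x+M}-\frac{\hat x^2}{x}=M-\frac{Me_a^2}{x(x+M)},
$$

together with $\hat x/x=1-e_a/x$. With the constant $\kappa_{\tau,a}=bM\hat x+bcM^2/\hat x-M\tau_{a+1}$, we obtain

$$
\Psi_a=\kappa_{\tau,a}+MU_a-\frac Mx(U_a-\tau_{a+1})e_a-\frac{bcM^2}{\hat x\,x\,(x+M)}\,e_a^2. \tag{EC.6}
$$

The factor multiplying $-e_a^2$ is at least $b/24$.

**Step 3: Summing the layers.** Let $\Phi_\tau=\sum_ab^{-a}\Psi_a$ and $\kappa_\tau=\sum_ab^{-a}\kappa_{\tau,a}$. Taking $\tau_a=t_a(X)$ for all $a\le A$ proves (b), by (EC.3) and (EC.6).

For (a), put $\mathcal E=\sum_ab^{-a}e_a^2$. The same equations give

$$
\Phi_\tau(X)\le\kappa_\tau+w(X)-\frac b{24}\mathcal E+\sum_{a=0}^Ab^{-a}|U_a-\tau_{a+1}|\,|e_a| .
$$

The summand with $a=A$ is at most $b^{-A}M^2=1/b$. For $a<A$, (EC.4) gives $|U_a-\tau_{a+1}|\le|e_{a+1}|+2J+2\rho$. We bound the three resulting products by

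$$
b^{-a}|e_ae_{a+1}|\le\frac{\sqrt b}2\big(b^{-a}e_a^2+b^{-a-1}e_{a+1}^2\big),
$$

$$
2J|e_a|\le2Je_a^2,\qquad 2\rho|e_a|\le\sqrt b\,e_a^2+\frac{\rho^2}{\sqrt b}.
$$

The second bound holds because $e_a$ is an integer. Since $\sum_ab^{-a}\le2$,

$$
\Phi_\tau(X)\le\kappa_\tau+w(X)+\frac{2\rho^2}{\sqrt b}-\Big(\frac b{24}-2\sqrt b-2J\Big)\mathcal E+\frac1b .
$$

Part (a) follows from (EC.5), the assumptions on $b$, and $\mathcal E\ge e_0^2=(|X|-\tau_0)^2$. $\square$

### EC.2.3. Producing a Square with One Type

For an integer $H\ge1$, let $\varphi(u)=256H^3/(8H+u)$. This is the form of a crowding term with $m=8H$ and $\mu=32H^2$. A suitable list of extra products turns it into an exact quadratic.

**Lemma EC.4.** *Define*

$$G(p)=\min_{s\in\{0,\dots,H\}}\big[s^2-4Hs-\varphi(s+p)\big],\qquad p\in\{0,\dots,8H\}.$$

*The increments $G(p)-G(p-1)$ lie in $[0,4H]$ and drop by at least $1/10$ at each step. Moreover, for every $s\in\{0,\dots,H\}$,*

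$$\max_{p\in\{0,\dots,8H\}}\big[\varphi(s+p)+G(p)\big]=s^2-4Hs .$$

*Proof.* Let $F(s,p)$ be the expression being minimized, and let $d(u)=\varphi(u)-\varphi(u+1)$. For $u\ge0$ we have $0<d(u)<4H$ and

$$
d(u)-d(u+1)=\frac{512H^3}{(8H+u)(8H+u+1)(8H+u+2)}\in(0,1].
$$

For $u\le9H-2$, this difference is at least $512/17^3>1/10$. So each function $F(s,\cdot)$ has increments in $[0,4H]$ and second differences at most $-1/10$. Both properties pass to the pointwise minimum $G$.

By definition, $\varphi(s+p)+G(p)\le s^2-4Hs$. For equality, we must show that each $s$ minimizes $F(\cdot,p)$ for some $p$. Put

$$\vartheta(s,p)=F(s+1,p)-F(s,p)=2s+1-4H+d(s+p).$$

Increasing $s$ by one raises $\vartheta$ by at least one. Increasing $p$ by one lowers it by at most one. For $0\le s\le H$,

$$\vartheta(s,0)\ge\vartheta(0,0)=1-\frac{4H}{8H+1}>0,\qquad\vartheta(s,8H)<1-H\le0,$$

where the second bound uses $d(u)<H$ for $u\ge8H$. Hence some $p$ satisfies $0\le\vartheta(s,p)<1$. For this $p$, the value $\vartheta(s',p)$ is negative for $s'<s$ and nonnegative for $s'\ge s$. Thus $s$ is a minimizer. $\square$

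### EC.2.4. Testing for Subset Sums

For a vector $y$ indexed by the nonempty subsets of $[g]$, let $t(y)=\sum_By_B$ and $s_j(y)=\sum_{B\ni j}y_B$. Define

$$Q(y)=2^{g-2}\sum_By_B^2-\sum_{j=1}^gs_j(y)^2+2^g\,t(y)^2 .$$

**Lemma EC.5.** *We have $Q(y)\ge0$. Equality holds exactly when there is a $z\in\mathbb R^g$ with $z([g])=0$ and $y_B=z(B)$ for all $B$.*

*Proof.* Set $y_\emptyset=0$. The functions $1$ and $2\,\mathbb I[j\in B]-1$, for $j\in[g]$, are orthogonal on the subsets of $[g]$. Each has squared norm $2^g$, and their inner products with $y$ are $t$ and $2s_j-t$. Let $y'$ be the projection of $y$ onto their span. Then

$$
Q_0:=2^{g-2}\|y-y'\|^2=2^{g-2}\|y\|^2-\frac{t^2}4-\sum_j\Big(s_j-\frac t2\Big)^2 .
$$

Put $\omega=\sum_js_j-(g+1)t/2$. Evaluating the projection at the empty set gives $y'_\emptyset=-2^{1-g}\omega$. Since $y_\emptyset=0$, it follows that $\omega^2\le2^gQ_0$, and so $|t\omega|\le Q_0/2+2^{g-1}t^2$. Therefore

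$$Q=Q_0-t\omega+\Big(2^g-\frac{g+1}4\Big)t^2\ge\frac{Q_0}2+t^2 .$$

Thus $Q=0$ exactly when $Q_0=0$ and $t=0$. As $y_\emptyset=0$, the first condition says that $y_B=z(B)$ for some $z$. In that case $t=2^{g-1}z([g])$. $\square$

### EC.2.5. The Reduction

From here on, multiplicative constants may depend on $g$ and $h$.

**Step 1: The target function.** Put $y^\circ_B=Z\cdot\mathbb I[1\in B]$ and $T=t(y^\circ)=2^{g-1}Z$. For $y$ with entries in $\{0,\dots,D\}$, define

$$\Gamma(y)=-Q(y-y^\circ)-\sum_B\mathbb I[y_B\notin Y_B].$$

This function is integer-valued. By Lemma EC.5, its maximum is $0$ if the sum system is solvable, and at most $-1$ otherwise. Any $y$ with $\Gamma(y)=0$ has $t(y)=T$. Expanding,

$$
\Gamma(y)=\sum_B\gamma_B(y_B)+\sum_js_j(y)^2-2^g\big(t(y)-T\big)^2+\sum_js_j(y^\circ)^2, \tag{EC.7}
$$

where

$$\gamma_B(v)=-2^{g-2}(v-y_B^\circ)^2-2v\sum_{j\in B}s_j(y^\circ)-\mathbb I[v\notin Y_B].$$

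On $\{0,\dots,D\}$, the increments of $\gamma_B$ have absolute value $O(D)$, and they drop by at least $2^{g-1}-2\ge2$ at each step. Let $H$ be the maximum of $2^{g-1}D$ and all these absolute values. Then $H=\Theta(D)$, and $0\le s_j(y)\le H$.

**Step 2: The instances.** Create two pools.

- Pool I has a list $E_B$ of $D$ products for each nonempty $B$. Its $v$th product has score $\gamma_B(v)-\gamma_B(v-1)+4H|B|$.
- Pool II has a list $P_j$ of $8H$ products for each $j\in[g]$. Its $p$th product has score $G(p)-G(p-1)$.

Set $J=K=2^g$. Let $b\ge4h$ be the least integer that satisfies the hypotheses of Lemma EC.3 and $M=b^h\ge8gH$. Then $M=\Theta(D)$. Each pool has at most $M$ products, all scores lie in $[0,M]$ and drop as required, and $T\le M$.

Apply Lemma EC.3 to each pool. For every pair of vectors $\tau,\tau'$ with $\tau_0=T$, define

$$
\Phi(X)=\Phi^{\mathrm I}_\tau(X\cap\text{Pool I})+\Phi^{\mathrm{II}}_{\tau'}(X\cap\text{Pool II})+\sum_{j=1}^g\varphi\Big(\Big|X\cap\Big(P_j\cup\bigcup_{B\ni j}E_B\Big)\Big|\Big).
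$$

This is a sum of $g+8h+8$ logit and crowding terms. Their coefficients total at most

$$W=3(8h+8)bM^2+32gH^2=\Theta(bM^2).$$

Lemma EC.2 turns $\Phi$ into a CSM instance with at most $g+9h+9$ types and $O(D)$ products. By the formulas above, every price and type weight is a rational number with $O(\log D)$ bits. There are $(M+1)^{4h+3}$ pairs $(\tau,\tau')$, and each instance is built in time $O(D^{O(1)})$. This proves part (a) and the bound on the running time.

**Step 3: The gap.** For a set $X$ of ordinary products, let $y_B=|X\cap E_B|$ and $p_j=|X\cap P_j|$. The $j$th term in the last sum of $\Phi$ is $\varphi(s_j(y)+p_j)$. The total score of $\bar X$ over both pools is

$$
\sum_B\big[\gamma_B(y_B)-\gamma_B(0)\big]+4H\sum_js_j(y)+\sum_j\big[G(p_j)-G(0)\big].
$$

Put

$$\kappa_1=\kappa^{\mathrm I}_\tau+\kappa^{\mathrm{II}}_{\tau'}-\sum_B\gamma_B(0)-gG(0)-\sum_js_j(y^\circ)^2 .$$

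Apply Lemma EC.3(a) to both pools, dropping the quadratic penalty for Pool II. Together with Lemma EC.4 and (EC.7), this gives

$$\Phi(X)\le\kappa_1+\Gamma(y)+2/b\qquad\text{for all }X,\tau,\tau'.$$

If the system is not solvable, then $\max\Phi\le\kappa_1-7/8$, since $b\ge16$. By Lemma EC.2, every instance then has

$$\mathrm{OPT}\le\kappa_0+\kappa_1-3/4 .$$

If the system is solvable, take $y$ with $\Gamma(y)=0$. For each $j$, take $p_j$ attaining the maximum in Lemma EC.4 for $s=s_j(y)$. Let $X$ consist of the first $y_B$ products of each $E_B$ and the first $p_j$ products of each $P_j$. It contains exactly $T$ products of Pool I. By Lemma EC.3(b), some pair $(\tau,\tau')$ in our list gives $\Phi(X)=\kappa_1+\Gamma(y)=\kappa_1$. For that instance,

$$\mathrm{OPT}\ge\kappa_0+\kappa_1-1/8 .$$

Finally, set

$$V=\kappa_0+\kappa_1-\frac12,\qquad\epsilon=\frac1{36(h+1)bW}=\Theta\big(D^{-2-2/h}\big).$$

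Lemma EC.2 gives $\epsilon\,\mathrm{OPT}\le1/4$ for every instance. Parts (b) and (c) follow. $\square$
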